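# Post-Hoc Bias Scoring Remains Optimal When the Scores Are Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Klochkov and Liu showed that under Demographic Parity, Equalized Odds or any composite criterion, the Bayes optimal fair classifier is a linear rule in finitely many *bias scores*. Their theorem concerns the true scores, whereas in practice the scores come from imperfect models. We determine what linear rules on wrong scores achieve. The answer is governed by an *effective error* $\rho$, which discounts model errors far from the decision boundary.

Some linear rule meets the fairness constraint exactly, even at tolerance zero, and loses only $O(\rho)$ in accuracy. Up to a rescaling of the errors, this matches a distribution-by-distribution lower bound for all post-processing methods. Under the assumptions of Chen et al., it is the square of their model-error bound. Logarithmically many linear programs find a rule with the same accuracy that violates the constraint by at most $4\rho$, up to sampling error. Mixing several such rules removes the violation. Finding a single linear rule with violation below $\rho/4$ is PPAD-hard.

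## 1 Introduction

Group fairness can be imposed while a classifier is trained (Agarwal et al., 2018; Cotter et al., 2019), or afterwards by changing some of its predictions. Chen et al. (2024) gave the second approach a general foundation. For $K$ parity constraints, the most accurate fair classifier flips the Bayes prediction whenever a linear combination of $K$ bias scores exceeds one. The scores depend on conditional group probabilities, so sensitive attributes are not needed at prediction time.

These probabilities have to be estimated, and there are two ways to choose the weights. The *plug-in* approach trusts the estimates and solves a linear program (Xian & Zhao, 2024). It is fast, but the model error passes into the disparity at first order. *Modification with Bias Scores* (MBS), the method of Chen et al., instead searches over linear rules using labeled validation data. In their experiments it works well with corrupted scores, and even with a zero-shot third-party model. However, their guarantee is weaker than linear in the model error, it requires the error to be small relative to the fairness tolerance, and exhaustive search takes time exponential in $K$.

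This leaves open whether bias scoring is optimal in the setting where it is used. How fair and accurate is the best linear rule on wrong scores? Could another use of the same scores do better? Can the rule be found efficiently?

Consider university admissions. A model error on a borderline applicant can change the decision. An error on a clear admit does not, but it distorts our count of how many members of each group were admitted. Validation data can correct that count. Each correction moves the boundary and exposes new errors, however, and with several constraints the corrections interfere with one another. We show that they nevertheless settle to within the effective error, and that going further with a single rule is a hard fixed-point problem.

We make three contributions. First, we prove an optimality theorem for wrong scores with exact fairness and no margin, density or curvature assumption (Theorem 1), together with a matching lower bound (Theorem 2). Consequently, every composite criterion inherits the fast rates of unconstrained plug-in classification. Second, we attain this accuracy in polynomial time (Theorem 3). Third, we show that the remaining fairness violation is computationally optimal up to an absolute constant (Theorem 4). Of the three requirements of a single linear rule, exact fairness and polynomial time, any two can be met, while meeting all three is PPAD-hard.

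### 1.1 Preliminaries

Let $X$ be the features, $Y\in\{0,1\}$ the target and $A$ the sensitive attributes. A classifier is a measurable function $h(X)\in[0,1]$, the probability of predicting $1$. A *composite criterion* consists of $K$ pairs of disjoint events $G_k,G_k'$ of positive probability, determined by $(Y,A)$. Write
$$C_k(h)=\mathbb E[h\mid G_k]-\mathbb E[h\mid G'_k],\qquad CC(h)=\max_k|C_k(h)|.$$

- **Demographic Parity (DP)** compares $\{A=0\}$ with $\{A=1\}$, with one pair for each attribute.
- **Equalized Odds (EO)** compares $\{A=0,Y=y\}$ with $\{A=1,Y=y\}$ for $y=0,1$.
- **Equality of Opportunity** keeps only the pair with $y=1$.

Define
$$W_0=2Y-1,\qquad W_k=\frac{\mathbf 1_{G_k}}{\Pr(G_k)}-\frac{\mathbf 1_{G'_k}}{\Pr(G'_k)},\qquad g_k=\mathbb E[W_k\mid X].$$
Symbols without a subscript, such as $W,g,C$, denote vectors with coordinates $1,\dots,K$. Then
$$Acc(h)=\Pr(Y=0)+\mathbb E[hg_0],\qquad C(h)=\mathbb E[hg],\qquad \mathbb Eg=0.$$
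Fix a tolerance $\delta\in[0,1]$. Let $h^*$ maximize accuracy subject to $CC\le\delta$, and let $\mathcal E(h)=Acc(h^*)-Acc(h)$.

The trained models supply arbitrary integrable estimates $\hat g_0,\dots,\hat g_K$, with errors $\Delta_k=g_k-\hat g_k$. The estimated bias scores are $\hat s_k=\hat g_k/\hat g_0$. Flipping the prediction $\mathbf 1\{\hat g_0>0\}$ when $z\cdot\hat s>1$ gives the *linear rule*
$$h_z=\mathbf 1\{m_z>0\},\qquad m_z=\hat g_0-z\cdot\hat g .$$
We assume throughout that there are no ties: $\Pr(m_z=0)=0$ for every $z$. Adding arbitrarily small continuous noise to $\hat g_0$ ensures this.

## 2 Optimal fairness-constrained classifier from wrong scores

Let $\ell_z=g_0-z\cdot g$ be the true counterpart of $m_z$, and define
$$\operatorname{gap}(z)=\mathbb E(\ell_z)_++\delta\|z\|_1-\mathbb E[h^*g_0],\qquad \sigma=\delta+\tfrac12\min_{\|v\|_1=1}\mathbb E|v\cdot g| .$$
The first quantity is the duality gap of the weights $z$. The second measures how much room a classifier has to adjust its disparities.

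We assume $\sigma>0$, which holds if $\delta>0$ or if $g_1,\dots,g_K$ are linearly independent. Fix any $R\ge4/\sigma$. Since $\mathbb E|g_k|\le2$, we have $R\ge2$. The gap is nonnegative and vanishes at some $z^*$ with $\|z^*\|_1\le1/\sigma$ (Appendix A.1). These are the Bayes optimal weights.

Our measure of model quality is
$$\text{(Effective Error):}\qquad \rho=\min_{\|z\|_1\le R/2}\left\{\max_{0\le k\le K}\mathbb E\Big(|\Delta_k|-\frac{|\ell_z|}{8R}\Big)_++\frac{\operatorname{gap}(z)}{4R}\right\}.\tag{1}$$
The following examples take $z=z^*$. Write $\varepsilon_p=\max_k\|\Delta_k\|_{L_p}$.

**Example 1 (No assumptions).** Always $\rho\le\varepsilon_1$. If $|\Delta_k|\le|\ell_{z^*}|/(8R)$ for all $k$, then $\rho=0$, although the plug-in disparities may still be wrong at order $\varepsilon_1$.

**Example 2 (Margin condition).** Suppose $\Pr(|\ell_{z^*}|\le u)\le Lu^\alpha$ for all $u>0$. For every $t>0$,
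$$\rho\le t\Pr(|\ell_{z^*}|\le8Rt)+\max_k\mathbb E(|\Delta_k|-t)_+\le L(8R)^\alpha t^{1+\alpha}+\varepsilon_p^p\,t^{1-p}.$$
Choosing $t=\varepsilon_p^{p/(p+\alpha)}$ gives
$$\rho\le\big(1+L(8R)^\alpha\big)\,\varepsilon_p^{\,p(1+\alpha)/(p+\alpha)},$$
with exponent $1+\alpha$ when $p=\infty$. The conditions of Chen et al. (2024, Theorem 2) imply the margin condition with $\alpha=1$. Their bound is of order $\varepsilon_p^{p/(p+1)}$, while $\rho=O(\varepsilon_p^{2p/(p+1)})$.

**Example 3 (Nonparametric models).** Keep the margin condition. Suppose that over the training sample, $|\Delta_k(x)|\ge u$ has probability $O(e^{-u^2/\lambda^2})$, uniformly in $x$ and $k$. Integrating this tail shows that, for fixed $K$, the mean of $\rho$ is
$$O\big(\lambda\,\mathbb E\,e^{-\ell_{z^*}^2/(8R\lambda)^2}\big)=O(\lambda^{1+\alpha}).$$
For $\beta$-Hölder conditional probabilities on $\mathbb R^d$, under the strong density assumption of Audibert & Tsybakov (2007), local polynomial estimators have such tails with $\lambda\asymp n^{-\beta/(2\beta+d)}$. This yields $n^{-\beta(1+\alpha)/(2\beta+d)}$, which for $\alpha\beta\le d$ is their minimax rate without any fairness constraint.

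We can now state the first result. The proofs for this section are in Appendix A.

**Theorem 1.** *If $4R\rho\le1$, there is $z$ with $\|z\|_1<R$ such that*
$$CC(h_z)\le\delta,\qquad \mathcal E(h_z)\le4R\rho .$$

The model error does not enter the fairness guarantee, and $\delta=0$ is allowed. The hypothesis only excludes cases where the accuracy bound would be vacuous.

**Optimality.** For an integrable error profile $D(X)\ge0$, put
$$V(D)=\inf_z\Big\{\operatorname{gap}(z)+\tfrac12\mathbb E(D-|\ell_z|)_+\Big\}.$$
Call $D$ *admissible* if, after appending an independent random sign $\xi$ to the features, some distribution $P_D$ has conditional means $g_0+\xi D$ and $g$.

For DP with any number of attributes, it suffices that $|g_0|+D\le1$. For EO, it suffices that all $p(y,a\mid X)\ge D/2$: add $\xi(2y-1)\Pr(A=a\mid Y=y)D/2$ to $p(y,a\mid X)$.

**Theorem 2.**

*(a) If $|\Delta_k|\le D$ for all $k$ and $V(8RD)<1$, then some linear rule has $CC\le\delta$ and $\mathcal E\le V(8RD)$.*

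*(b) Let $D$ be admissible. Under $P_D$, the estimates $\hat g_k=g_k(X)$ have errors at most $D$, and every classifier with $CC\le\delta$ that is a function of these estimates has $\mathcal E\ge V(D)$.*

Part (b) covers nonlinear and randomized rules chosen with unlimited validation data. Thus one functional gives both bounds, and they differ only in the scale of the error profile.

**Remark 2.1 (The factor $R$ is necessary).** Take DP with $K=1$ and $\delta=0$. Let $\chi$ be a random sign, $g_0=\hat g_0=\chi$ and $\hat g_1=2\sigma\chi$. Let $g_1=0$ on an independent event of probability $t$, and $g_1=2\sigma\chi/(1-t)$ elsewhere, where $\sigma,t\le1/2$. Then $\varepsilon_1=4\sigma t$. Fair functions of the estimates have accuracy $1/2$, while $Acc(h^*)\ge(1+t)/2$. Their loss is therefore at least $\varepsilon_1/(8\sigma)$.

**Remark 2.2 (Arbitrarily bad scores).** Exact fairness needs no accuracy from the models at all. Suppose $\Pr(w_0\hat g_0=w\cdot\hat g)=0$ for every nonzero $(w_0,w)$. The map $(w_0,w)\mapsto C(\mathbf 1\{w_0\hat g_0>w\cdot\hat g\})$ from the sphere $S^K$ to $\mathbb R^K$ is continuous. It is odd because $C(1-h)=-C(h)$. By the Borsuk–Ulam theorem it has a zero.

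## 3 Methodology

Let $\mathbb E_N$ denote the average over $N$ i.i.d. validation points, independent of the models. As in the analysis of Chen et al., we treat the probabilities $\Pr(G_k)$ and $\Pr(G_k')$ as known. Assume $|W_k|,|\hat g_k|\le B$ for $k\ge1$.

**Post-processing algorithm.** Choose a safety margin $\tau\in[0,\delta]$ and set $b_0=0$. For $j=1,2,\dots$, perform two steps.

1. Solve the linear program
$$z_j\in\operatorname*{argmin}_{\|z\|_1\le R}\ \mathbb E_N(m_z)_++(\delta-\tau)\|z\|_1-b_{j-1}\cdot z .$$
2. Measure how far the models misjudge the disparities of this rule:
$$b_j=\mathbb E_N\big[h_{z_j}(W-\hat g)\big].$$

The first round is the plug-in method. Each later round solves the same program with its constraints shifted by the last measured discrepancy.

**Sensitivity analysis.** The following theorem is proved in Appendix B.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds. For $r\in(0,1)$, let*
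$$\omega=C_0B\sqrt{\frac{K+\log(1/r)}{N}},\qquad \bar\rho=\rho+\omega,$$
*and suppose $R(\tau+4\bar\rho)\le1$. With probability at least $1-r$, for all $j\ge1+\log_4N$,*
$$CC(h_{z_j})\le\delta-\tau/3+4\bar\rho,\qquad \mathcal E(h_{z_j})\le R(2\tau+4\bar\rho).$$
*If $\tau=0$, then on the same event the average $\bar h$ of any $M$ consecutive such rules satisfies*
$$CC(\bar h)\le\delta+2\omega+4\bar\rho/M,\qquad \mathcal E(\bar h)\le4R\bar\rho .$$

With $\tau=0$, the algorithm attains the accuracy of Theorem 1 up to sampling error, without knowing $\rho$ or a margin exponent. If $\delta\ge12\bar\rho$, the choice $\tau=12\bar\rho$ gives a single rule with $CC\le\delta$. At smaller tolerances, averaging removes the model error from the fairness bound.

**Remark 3.1 (Only aggregate audits are needed).** The labels enter only through the $K$ averages in step 2, and step 1 can use unlabeled data. With a fresh labeled batch in each of $T$ rounds, Hoeffding's inequality gives the precision $\omega$ required in step 2 from $O(B^2T\omega^{-2}\log(2KT/r))$ labeled examples.

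## 4 Hardness of exact fairness

Theorem 1 provides a rule with no violation, while Theorem 3 finds one with violation about $4\rho$. This difference is inherent. Recall that PPAD is the class of search problems for which finding Brouwer fixed points is complete (Papadimitriou, 1994).

**Theorem 4.** *Consider DP with $K$ binary attributes and $\delta=0$. Given an explicit description of the distribution and the models, it is PPAD-hard to find $z$ with $CC(h_z)<\rho/4$.*

*More precisely, let $t\le1/(16K)$ be any positive rational of polynomial bit length. It is PPAD-hard to achieve $CC(h_z)<t^2/2$ on instances where:*

- *the target model is exact, and all auxiliary errors satisfy $|\Delta_k|\le t$;*
- *the margin condition holds with $\alpha=1$ and $L=8+4K^2$;*
- *$R=32K$ is valid and $\frac78t^2\le\rho\le2t^2$;*
- *an exactly fair linear rule exists.*

No accuracy is required of the rule. The proof is in Appendix C.

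## 5 Related literature

Menon & Williamson (2018) characterized optimal classifiers under one constraint, and Chen et al. (2024) treated composite criteria. Xian & Zhao (2024) give a plug-in linear program that also covers multi-class targets. Its fairness violation is bounded by a calibration error of the auxiliary model. Globus-Harris et al. (2023) and Hu et al. (2023) obtain post-processing guarantees by training the models to be multicalibrated.

The closest work is Hou & Zhang (2024). For one constraint, they obtain finite-sample fairness and nearly minimax rates under margin-type conditions, provided the tolerance is not too small. Their extension to multi-valued attributes solves a multidimensional nonconvex problem. Zeng et al. (2024) give minimax rates for attribute-aware DP, using a Lagrangian excess risk that also underlies our Lemma 1. Our results cover every composite criterion and tolerance zero, hold without margin conditions, and identify what is computable in polynomial time.

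Several of our tools are borrowed. Charging model errors to the margin follows Audibert & Tsybakov (2007). The fixed-point step resembles existence proofs for market equilibria (Debreu, 1959), and Remark 2.2 is the ham sandwich argument. Shifting a model's constraints by measured discrepancies is called constraint adaptation in process optimization (Chachuat et al., 2008). Averaging iterates is standard in constrained learning (Agarwal et al., 2018; Cotter et al., 2019). Our reduction starts from Deligkas et al. (2022), with gates similar to the threshold games of Papadimitriou & Peng (2021).

## 6 Conclusion

Linear rules on estimated bias scores can be exactly fair, and their accuracy is optimal among post-processing methods up to a rescaling of the model error. A short feedback loop attains this accuracy efficiently. Its remaining violation can be removed by randomization, but in general not by an efficiently found single linear rule, unless PPAD is tractable.

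Our results concern binary targets. The hardness result requires a growing number of constraints, so it does not apply to EO with one binary attribute.

## A Proofs of Theorems 1 and 2

### A.1 Duality and three lemmas

Classifiers form a convex weak-* compact subset of $L_\infty$, and constant classifiers are fair. Hence $h^*$ exists, and the minimax theorem gives
$$\mathbb E[h^*g_0]=\max_h\inf_z\{\mathbb E[h\ell_z]+\delta\|z\|_1\}=\inf_z\{\mathbb E(\ell_z)_++\delta\|z\|_1\}.\tag{2}$$
Since $\mathbb Eg=0$, we have $\mathbb E(\ell_z)_+\ge\frac12\mathbb E|z\cdot g|-\mathbb E(-g_0)_+$. Also $\mathbb E[hg_0]\le\mathbb E(g_0)_+$ and $|g_0|\le1$. Therefore, for every $h$ and $z$,
$$\mathbb E(\ell_z)_+-\mathbb E[hg_0]\ge(\sigma-\delta)\|z\|_1-1.\tag{3}$$
In particular, $\operatorname{gap}(z)\ge\sigma\|z\|_1-1$. The gap is continuous with infimum zero, so it vanishes at some $z^*$ with $\|z^*\|_1\le1/\sigma$.

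For a classifier $h$, define
$$\mathcal L(h)=\mathcal E(h)+\tfrac R2\,(CC(h)-\delta)_+,\qquad a(h)=\max_{0\le k\le K}\big|\mathbb E[(h-h^*)\Delta_k]\big|.$$
The first lemma says that the models misjudge all nearly optimal classifiers in nearly the same way.

**Lemma 1.** *Every classifier satisfies $a(h)\le\rho+\mathcal L(h)/(8R)$. Moreover, $\varepsilon_1\le\rho+1/(8R)$.*

*Proof.* Let $z$ attain the minimum in (1), and let $h^\circ=\mathbf 1\{\ell_z>0\}$. Since $\|z\|_1\le R/2$,
$$\begin{aligned}\mathbb E\big[|\ell_z||h-h^\circ|\big]&=\mathbb E(\ell_z)_+-\mathbb E[h\ell_z]\\&=\operatorname{gap}(z)+\mathcal E(h)+z\cdot C(h)-\delta\|z\|_1\le\operatorname{gap}(z)+\mathcal L(h).\end{aligned}$$
Apply this also to $h^*$, for which $\mathcal L(h^*)=0$. The triangle inequality gives
$$\mathbb E\big[|\ell_z||h-h^*|\big]\le2\operatorname{gap}(z)+\mathcal L(h).$$
The first claim now follows by taking expectations in
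$$|\Delta_k||h-h^*|\le\Big(|\Delta_k|-\frac{|\ell_z|}{8R}\Big)_++\frac{|\ell_z||h-h^*|}{8R}.$$
For the second claim, replace $|h-h^*|$ by $1$ in this inequality, and use
$$\mathbb E|\ell_z|=2\mathbb E(\ell_z)_+-\mathbb Eg_0\le2\operatorname{gap}(z)+\mathbb E[(2h^*-1)g_0]\le2\operatorname{gap}(z)+1.\qquad\square$$

Let $\mathcal B=\{y:\|y\|_1\le R\}$. We say that $c\in\mathbb R^K$ *supports* $z\in\mathcal B$ if $z$ maximizes $y\cdot c-\delta\|y\|_1$ over $\mathcal B$. Equivalently,
$$z\cdot c-\delta\|z\|_1=R\,(\|c\|_\infty-\delta)_+.\tag{4}$$
If in addition $\|z\|_1<R$, then (4) forces $\|c\|_\infty\le\delta$.

Let $b^*=\mathbb E[h^*\Delta]$ be the ideal correction to the plug-in disparities. The next lemma shows that an error in the correction is reduced by a factor of four in one round.

**Lemma 2.** *Suppose $c$ supports $z$, and let $q=\|c-\mathbb E[h_z\hat g]-b^*\|_\infty$. Then*
$$a(h_z)\le\frac{q+5\rho}{4},\qquad \mathcal E(h_z)\le R\big(q+a(h_z)\big).$$

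*Proof.* Write $h=h_z$, $a=a(h)$ and $\nu=(\|c\|_\infty-\delta)_+$. We have
$$\mathbb E[(h-h^*)\hat g]=\mathbb E[h\hat g]+b^*-C(h^*).$$
By (4) and $z\cdot C(h^*)\le\delta\|z\|_1$, the inner product of this vector with $z$ is at least $R\nu-Rq$. Since $h$ maximizes $\mathbb E[hm_z]$,
$$0\le\mathbb E[(h-h^*)m_z]\le-\mathcal E(h)+a-R\nu+Rq.$$
As $R\ge1$, this gives $\mathcal E(h)+R\nu\le R(q+a)$, which proves the second claim.

Next, $C(h)=\mathbb E[h\hat g]+b^*+\mathbb E[(h-h^*)\Delta]$, so $CC(h)-\delta\le\nu+q+a$. Combining the two bounds gives $\mathcal L(h)\le\frac32R(q+a)$. Lemma 1 then yields $a\le\rho+\frac3{16}(q+a)$. Thus $a\le(16\rho+3q)/13\le(5\rho+q)/4$. $\square$

**Lemma 3.** *If $4R\rho\le1$ and $\|z\|_1=R$, then $z\cdot C(h_z)\le\delta R-2$.*

*Proof.* Wherever $h_z\ne\mathbf 1\{\ell_z>0\}$, we have $|\ell_z|\le|\ell_z-m_z|$. By Lemma 1,
$$\mathbb E(\ell_z)_+-\mathbb E[h_z\ell_z]\le\mathbb E|\ell_z-m_z|\le2R\varepsilon_1\le2R\rho+\tfrac14\le1.$$
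By (3), the left side is at least $(\sigma-\delta)R-1+z\cdot C(h_z)$. The claim follows from $\sigma R\ge4$. $\square$

### A.2 Proof of Theorem 1

Since there are no ties, $z\mapsto C(h_z)$ is continuous by dominated convergence. Hence
$$z\mapsto\operatorname*{argmax}_{y\in\mathcal B}\Big\{y\cdot C(h_z)-\delta\|y\|_1-\tfrac12\|y-z\|_2^2\Big\}$$
is a continuous map of $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $z$. The quadratic term has zero gradient at $y=z$, so $C(h_z)$ supports $z$.

By (4), $z\cdot C(h_z)\ge\delta\|z\|_1$. Lemma 3 then excludes $\|z\|_1=R$, and therefore $CC(h_z)\le\delta$.

Apply Lemma 2 with $c=C(h_z)$. Here $q=\|\mathbb E[(h_z-h^*)\Delta]\|_\infty\le a(h_z)$. It follows that $a(h_z)\le5\rho/3$ and $\mathcal E(h_z)\le\frac{10}3R\rho$. $\square$

### A.3 Proof of Theorem 2

(a) Take any $z$ at which the expression defining $V(8RD)$ is below $1$. Then $\operatorname{gap}(z)<1$, so $\|z\|_1\le2/\sigma\le R/2$. Using this $z$ in (1) gives
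$$4R\rho\le\operatorname{gap}(z)+\tfrac12\mathbb E(8RD-|\ell_z|)_+.$$
Hence $4R\rho\le V(8RD)<1$, and Theorem 1 applies.

(b) For real $\ell$ and $D\ge0$,
$$\mathbb E_\xi(\ell+\xi D)_+=\ell_++\tfrac12(D-|\ell|)_+.$$
By (2) applied to $P_D$, the optimal fair accuracy under $P_D$ is $Acc(h^*)+V(D)$. A function of the estimates does not depend on $\xi$, so its accuracy and disparities are the same under both distributions. If it has $CC\le\delta$, its accuracy is at most $Acc(h^*)$. $\square$

## B Proof of Theorem 3

**Step 1 (validation sample).** We use the following form of the VC inequality (Boucheron et al., 2005, Section 3). For a family of sets of VC dimension at most $d$ and a fixed function $|\varphi|\le1$, with probability at least $1-r$,
$$\sup_S\big|(\mathbb E_N-\mathbb E)[\mathbf 1_S\varphi]\big|=O\Big(\sqrt{(d+\log(1/r))/N}\Big).$$
Apply it to the families $\{m_z>0\}$ and $\{m_z\ge0\}$, each of VC dimension at most $K+1$, with $\varphi=1$, $\hat g_k/B$ and $W_k/B$. The case $\varphi=1$ bounds the fraction of sample points with $m_z=0$, because such ties have probability zero.

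By a union bound, for a large enough $C_0\ge6$, the following holds with probability at least $1-r$. For every $z$, and every $\tilde h$ between $\mathbf 1\{m_z>0\}$ and $\mathbf 1\{m_z\ge0\}$ on the sample,
$$\big\|\mathbb E_N[\tilde h\hat g]-\mathbb E[h_z\hat g]\big\|_\infty\le\omega,\qquad \big\|\mathbb E_N[h_z(W-\hat g)]-\mathbb E[h_z\Delta]\big\|_\infty\le\omega.\tag{5}$$
We work on this event.

**Step 2 (contraction).** Write $h_j=h_{z_j}$, $a_j=a(h_j)$ and $p_j=\|b_j-b^*\|_\infty$. The subgradient condition for the linear program provides $\tilde h_j$ as in (5) such that $z_j$ maximizes $y\cdot c_j-(\delta-\tau)\|y\|_1$ over $\mathcal B$, where
$$c_j=\mathbb E_N[\tilde h_j\hat g]+b_{j-1}.$$
The point $z_j$ also maximizes $\tau(y\cdot\operatorname{sign}(z_j)-\|y\|_1)$. Hence $c_j+\tau\operatorname{sign}(z_j)$ supports $z_j$, and Lemma 2 applies with $q\le p_{j-1}+\omega+\tau$. Together with (5), it gives
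$$p_j\le a_j+\omega\le\frac{p_{j-1}+\tau+5\bar\rho}{4}.\tag{6}$$
Since $p_0\le2B$, induction yields $p_j\le2B\cdot4^{-j}+(\tau+5\bar\rho)/3$.

Put $\bar p=\tau/3+2\bar\rho$, and let $j\ge1+\log_4N$. Because $2B/N\le\omega/3$, we have $p_{j-1}\le\bar p$. Then (6) gives $p_j\le a_j+\omega\le\bar p$. By Lemma 2,
$$\mathcal E(h_j)\le R(p_{j-1}+\omega+\tau+a_j)\le R(2\bar p+\tau)\le R(2\tau+4\bar\rho).$$

**Step 3 (fairness).** By (5),
$$\|C(h_j)-c_j\|_\infty\le\omega+a_j+p_{j-1}\le2\bar p.$$
Comparing $z_j$ with $y=0$ gives $z_j\cdot c_j\ge(\delta-\tau)\|z_j\|_1$. If $\|z_j\|_1=R$, the hypothesis $R(\tau+4\bar\rho)\le1$ would give
$$z_j\cdot C(h_j)\ge\delta R-R(\tau+2\bar p)\ge\delta R-\tfrac53,$$
contradicting Lemma 3. Thus $\|z_j\|_1<R$, which forces $\|c_j\|_\infty\le\delta-\tau$. Therefore
$$CC(h_j)\le\delta-\tau+2\bar p=\delta-\tau/3+4\bar\rho.$$

**Step 4 (averaging).** Let $\tau=0$. By (5), $C(h_j)$ is within $2\omega$ of $c_j+b_j-b_{j-1}$ in every coordinate. Over $M$ consecutive rounds, the differences $b_j-b_{j-1}$ telescope to a vector of norm at most $2\bar p=4\bar\rho$. Since $\|c_j\|_\infty\le\delta$, we obtain $CC(\bar h)\le\delta+2\omega+4\bar\rho/M$. The accuracy bound follows from Step 2 by averaging. $\square$

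## C Proof of Theorem 4

An instance of Pure-Circuit has $K$ nodes and a set of gates, each on three distinct nodes. Every node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following conditions.

- **NOR** (two inputs, one output). If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY** (one input, two outputs). At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022).

**Step 1 (the population).** Let $X=(\chi,\text{type},U)$, where $\chi$ is an independent uniform sign. Each node $v$ has a control type and a gate type. Put $w=1/K-t\ge1/(2K)$, and let $e_v$ be the $v$-th basis vector.

| Type | Probability | $g_0=\hat g_0$ | $\hat g$ | $g$ |
|---|---|---|---|---|
| control $v$ | $w$ | $\chi U/2$ | $\chi e_v/2$ | $\chi e_v/2$ |
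| gate $v$ | $t$ | $\chi tU/K$ | $\chi t\,d_v/K$ | $\chi t\,e_v$ |

For control types, $U$ is uniform on $[-\frac14,0]\cup[1,\frac54]$. For gate type $v$, $U$ is uniform on an interval $I_v$. The vector $d_v$ and the interval $I_v$ depend on the role of $v$.

| Role of $v$ | $d_v$ | $I_v$ |
|---|---|---|
| output of NOR with inputs $i,j$ | $e_i+e_j$ | $[0,\frac12]$ |
| first output of PURIFY with input $i$ | $-e_i$ | $[-\frac12,0]$ |
| second output of PURIFY with input $i$ | $-e_i$ | $[-1,-\frac12]$ |

Given $X$, draw the labels independently with $\Pr(Y=1\mid X)=(1+g_0)/2$ and $\Pr(A_k=0\mid X)=\frac12+g_k/4$. By symmetry in $\chi$, each attribute is balanced, so $\mathbb E[W_k\mid X]=g_k$ as required. The auxiliary model predicts $\frac12+\hat g_k/4$.

**Step 2 (the listed properties).** There are no ties, because $U$ is continuous. We have $\Delta_0=0$ and $|\Delta_k|\le t$. The control types give $\sigma\ge w/4\ge1/(8K)$, so $R=32K$ is valid.

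The density of $U$ is at most $2$ within each type. Hence, for every $z$,
$$\Pr(|\ell_z|\le u)\le8u+Kt\cdot\frac{4Ku}{t}=(8+4K^2)u.$$

Next, $\rho\le\varepsilon_1\le t\cdot t+Kt\cdot t/K=2t^2$. Conversely, on gate type $v$ we have $|\Delta_v|=t$, and $|\ell_z|\le Rt$ whenever $\|z\|_1\le R/2$. Thus $\rho\ge\frac78t^2$.

Finally, $4R\rho\le256Kt^2\le1$, so Theorem 1 provides an exactly fair linear rule.

**Step 3 (decoding a nearly fair rule).** Averaging over $\chi$ gives
$$C_v(h_z)=\frac w4\,\kappa(z_v)+\frac{t^2}2\,\gamma_v(z),$$
where $\kappa(y)=\mathbb E\operatorname{sign}(U-y)$ for the control distribution, and $\gamma_v(z)=\mathbb E\operatorname{sign}(U-d_v\cdot z)$ for $U$ uniform on $I_v$. The function $\kappa$ is nonincreasing. It equals $1$ for $y\le-\frac14$, equals $0$ on $[0,1]$, and equals $-1$ for $y\ge\frac54$.

Suppose $CC(h_z)<t^2/2$. Since $w/4\ge t^2$, every $z_v$ lies in $(-\frac14,\frac54)$. Moreover, $\gamma_v=1$ forces $\kappa(z_v)<0$, and $\gamma_v=-1$ forces $\kappa(z_v)>0$. That is,
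$$\gamma_v(z)=1\ \Rightarrow\ z_v>1,\qquad \gamma_v(z)=-1\ \Rightarrow\ z_v<0.\tag{7}$$
Assign to $v$ the value $0$ if $z_v\le0$, the value $1$ if $z_v\ge1$, and $\bot$ otherwise.

Consider a NOR gate with inputs $i,j$ and output $v$. If both inputs are $0$, then $z_i+z_j\le0$ and $\gamma_v=1$. If either input is $1$, then $z_i+z_j>\frac34$ and $\gamma_v=-1$. In both cases (7) gives the required output.

Consider a PURIFY gate with input $i$ and outputs $v,v'$. If $z_i\ge\frac12$, then $\gamma_v=1$. If $z_i\le\frac12$, then $\gamma_{v'}=-1$. So at least one output lies in $\{0,1\}$. If $z_i\le0$, then $\gamma_v=\gamma_{v'}=-1$, and if $z_i\ge1$, then $\gamma_v=\gamma_{v'}=1$. In these two cases both outputs equal the input.

The assignment therefore solves the Pure-Circuit instance. Both the construction and the decoding take polynomial time. Since $\rho/4\le t^2/2$, the first assertion of the theorem follows as well. $\square$
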